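# Ranking and Selecting Experts at Every Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

D-optimal selection compresses a Mixture-of-Experts (MoE) layer by keeping the $K$ of its $E$ experts that maximize a regularized log-determinant. Kim et al. (2026) bound the loss from keeping the $K$ largest diagonal entries of the kernel instead, provided that its mutual coherence $\mu$ is below $1/(K-1)$. We remove this condition and determine the loss. With $s=(K-1)\mu^2$ and their regularizer, it is at most $\frac{Ks}{1+s}\log(1+E)$, which is sharp up to a factor $1-o(1)$ whenever $K\mu\to\infty$ and $E\ge 2K$. We then give a deterministic polynomial-time algorithm whose loss is $O(\min\{K,K^2\mu^2\})$ for every regularizer. This improves on the general guarantee $K+o(K)$ of Nikolov (2015) whenever $\mu=o(K^{-1/2})$. Under the Exponential Time Hypothesis, the algorithm is optimal up to a constant factor at $\mu=K^{-\beta}$ for every rational $\beta\ge0$ other than $1/2$.

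## 1 Introduction

Converting an MoE layer into a dense one requires a choice of experts to keep. The cheapest rule ranks the experts individually. D-optimal selection also accounts for redundancy, by maximizing the log-determinant of a kernel built from expert outputs.

The incoherence theorem of Kim et al. (2026) compares the two rules. If $(K-1)\mu<1$, ranking by the kernel diagonal loses at most

$$K\log\frac{1+(K-1)\mu}{1-(K-1)\mu}. \tag{1}$$

This bound is at least $2K(K-1)\mu$, and for $K=8$ it stops applying once a single pair of experts has correlation $1/7$. It leaves open both the true cost of ranking and how much of that cost an efficient algorithm can recover. We address both questions (Table 1).

**Table 1.** Additive loss in log-determinant, with $s=(K-1)\mu^2$. The third row uses the regularizer of Kim et al.

| Result | Rule | Coherence | Loss |
|---|---|---|---|
| Kim et al. (2026) | Diagonal ranking | $\mu<1/(K-1)$ | Eq. (1) |
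| Nikolov (2015) | Convex relaxation | Any | $K+o(K)$ |
| **Theorem 3.1** | Diagonal ranking | Any | $\frac{Ks}{1+s}\log(1+E)$ |
| **Theorem 3.3** | Low-rank correction | Any | $O(\min\{K,K^2\mu^2\})$ |

The paper makes three contributions.

1. **A sharp incoherence theorem.** Diagonal ranking always attains a fraction $1/(1+s)$ of the normalized optimum, so the critical coherence is $K^{-1/2}$ rather than $K^{-1}$. We determine its worst-case loss exactly when $(K-1)\mu\le1$ and asymptotically when $K\mu\to\infty$ (Section 3.2).
2. **An algorithm whose loss does not depend on the regularizer.** Up to a controlled error, all relevant redundancy lies in $O(K^2\mu^2)$ directions. Optimizing over them removes the logarithmic factor that ranking must pay (Section 3.3).
3. **Matching hardness.** For $\mu=K^{-\beta}$ with $\beta\neq1/2$, the order of our guarantee cannot be improved under standard complexity assumptions. For $\beta>1$, ranking is itself optimal among efficient algorithms, including the leading constant (Section 3.4).

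## 2 Related work

**Coherence in expert selection.** Kim et al. (2026) is the closest work, and we use its objective and notation. Su and Liu (2026) prove support recovery for independent expert scores under conditions of the form $\mu<1/(2K-1)$. Both analyses need coherence $O(1/K)$, whereas ours applies at every coherence.

**Determinant inequalities.** Brent, Osborn and Smith (2014), refining bounds of Ostrowski, give the sharp determinant bound for entrywise small perturbations of the identity. Our formula for $(K-1)\mu\le1$ is a direct application of it. Bai and Golub (1997) bound log-determinants through two spectral moments, which gives the case of Lemma B.1 with equal diagonal entries and equal row norms. We handle arbitrary diagonals through the Golden–Thompson inequality.

**Line packings.** Our extremal kernels come from frames near the Welch (1974) bound. Their construction uses the Hadamard spreading of Goethals and Seidel (1970) and Fickus, Mixon and Tremain (2012), and an all-ones blow-up as in Bukh and Cox (2020). It is only a tool here, and we prove it in full to keep the paper self-contained.

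**Determinant maximization.** Greedy selection has ratio $1-1/e$ for the normalized objective (Nemhauser et al., 1978), and better ratios are known under curvature assumptions (Sviridenko et al., 2017). Nikolov (2015) approximates the largest principal minor within $e^{K+o(K)}$, and an exponential factor is unavoidable in general (Çivril and Magdon-Ismail, 2013). For D-optimal design in dimension $r$, Singh and Xie (2020) obtain a factor $e^r$. Our low-rank subproblem also carries an arbitrary weight on each item. To solve it we use a reparametrized softmax extension (Gillenwater et al., 2012) and combine two Lagrangian solutions, a strategy familiar from Jain and Vazirani (2001).

## 3 Method

We first analyze diagonal ranking, then correct it, and finally show that the correction is essentially optimal. Proofs are in Appendix B.

### 3.1 Setting

Let $\mathcal K\in\mathbb R^{E\times E}$ be positive semidefinite, $\lambda>0$ and $2\le K\le E$. Define

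$$F(S)=\log\det(\mathcal K_S+\lambda I),\qquad G(S)=\sum_{e\in S}\log(\mathcal K_{ee}+\lambda),\qquad \widetilde F(S)=F(S)-|S|\log\lambda .$$

The *loss* of a $K$-set is $\operatorname{loss}(S)=\max_{|T|=K}F(T)-F(S)$. Diagonal ranking returns a $K$-set $S_{\rm diag}$ maximizing $G$. The *default regularizer* is the choice $\lambda=\operatorname{tr}\mathcal K/(KE)$ of Kim et al.

For $i\ne j$ put $\rho_{ij}=\mathcal K_{ij}/\sqrt{\mathcal K_{ii}\mathcal K_{jj}}$, taken to be $0$ if the denominator vanishes, and put $\rho_{ii}=1$. Write

$$\mu=\max_{i\ne j}|\rho_{ij}|,\qquad s=(K-1)\mu^2,\qquad \gamma_e=\frac{\mathcal K_{ee}}{\lambda},\qquad s_e(S)=\sum_{j\in S\setminus\{e\}}\rho_{ej}^2 .$$

### 3.2 Diagonal ranking

The loss per expert is governed by

$$\psi(\gamma,s)=\log(1+\gamma)-\frac{\log(1+(1+s)\gamma)}{1+s}.$$

**Theorem 3.1 (Diagonal ranking at every coherence).** *For every kernel and every $\lambda>0$,*

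$$\operatorname{loss}(S_{\rm diag})\le\sum_{e\in S_{\rm diag}}\psi\bigl(\gamma_e,s_e(S_{\rm diag})\bigr)\qquad\text{and}\qquad \widetilde F(S_{\rm diag})\ge\frac1{1+s}\max_{|S|=K}\widetilde F(S). \tag{2}$$

*With the default regularizer, the loss is at most $\frac{Ks}{1+s}\log(1+E)$. If $(K-1)\mu\le1$, all $\gamma_e\le\gamma$, and $\theta=\gamma/(1+\gamma)$, then also*

$$\operatorname{loss}(S_{\rm diag})\le-\log\bigl(1-(K-1)\theta\mu\bigr)-(K-1)\log(1+\theta\mu). \tag{3}$$

The first bound involves only correlations among the selected experts. Wherever (1) applies, (3) is at most $\mu$ times (1). Indeed, with $x=(K-1)\mu$, (3) is at most $-\log(1-x^2)\le x\log\frac{1+x}{1-x}$.

Let $\Gamma(K,\mu,\gamma)$ be the supremum of $\operatorname{loss}(S_{\rm diag})$ over all instances with coherence at most $\mu\le1$ and all $\gamma_e\le\gamma$.

**Theorem 3.2 (The bounds are sharp).**

*(a) If $(K-1)\mu\le1$, then $\Gamma(K,\mu,\gamma)$ equals the right side of (3).*

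*(b) As $K\mu\to\infty$, $\Gamma(K,\mu,\gamma)=(1-o(1))K\psi(\gamma,s)$, uniformly in $\gamma\ge1$.*

*(c) As $K\mu\to\infty$, the worst-case loss with $E$ experts and the default regularizer is $(1-o(1))\frac{Ks}{1+s}\log(1+E)$, uniformly in $E\ge2K$.*

The extremal kernels have a unique $S_{\rm diag}$, and they arise from MoE layers (Appendix C.2).

### 3.3 Low-rank correction

By Theorem 3.2, the loss of ranking can grow without bound as $\lambda\to0$. The cause is a small number of nearly singular directions. We keep the $2K$ top-ranked experts, isolate these directions, and optimize over them by concave programming (Algorithm 1 in Appendix A).

**Theorem 3.3 (Efficient selection removes the logarithm).** *There are an absolute constant $C_0$ and a deterministic polynomial-time algorithm that, given rational $\mathcal K$ and $\lambda>0$ and an integer $K$, returns a $K$-set $S$ with*

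$$\operatorname{loss}(S)\le C_0\min\{K,\;K^2\mu^2\}.$$

The guarantee does not depend on $E$, $\lambda$ or the diagonal. In particular, the largest $K\times K$ principal minor of a positive definite matrix of coherence $\mu$ can be approximated within $e^{O(K^2\mu^2)}$.

### 3.4 Limits of efficient selection

**Theorem 3.4 (The order of the loss is optimal).** *Fix a rational $\beta\ge0$ and consider kernels with unit diagonal, the default regularizer, and coherence at most $\mu=K^{-\beta}$.*

*(a) If $\beta<1/2$ and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm guarantees loss at most $c_0K$ for all large $K$. Here $c_0>0$ is an absolute constant.*

*(b) If $\beta>1/2$, $\varepsilon>0$ and the Exponential Time Hypothesis (ETH) holds, no polynomial-time algorithm guarantees loss at most $(\frac12-\varepsilon)K^2\mu^2$ for all large $K$.*

These results say when D-optimal selection helps in the worst case. For $\beta>1$, (3) is at most $(\frac12+o(1))K^2\mu^2$, so no efficient method improves on ranking to leading order. For $\beta<1$ with $\beta\ne1/2$, the default regularizer and $E\geq 2K$, the worst-case loss of ranking is $\Theta(\log E)$ times the best polynomial-time guarantee in terms of $K$ and $\mu$.

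## 4 Numerical comparison

Table 2 evaluates the bounds at the dimensions of the main model studied by Kim et al. The entries are values of the formulas, not measurements.

**Table 2.** Guarantees for diagonal ranking with $K=8$, $E=128$ and the default regularizer. The first two loss values from Theorem 3.1 use (3) with $\theta\le1$.

| $\mu$ | 0.05 | 0.10 | 0.20 | 0.25 |
|---|---|---|---|---|
| Loss bound (1) | 5.85 | 13.88 | not applicable | not applicable |
| Loss bound, Theorem 3.1 | 0.09 | 0.54 | 8.51 | 11.84 |
| Ratio $1/(1+s)$ | 0.982 | 0.934 | 0.781 | 0.695 |

## 5 Conclusion

The cost of ignoring expert correlations is controlled by $K^2\mu^2$ until it saturates at $\mu\asymp K^{-1/2}$. Once $K\mu$ is large, diagonal ranking pays an additional logarithmic factor, whose leading constant we determined. A low-rank correction removes that factor in polynomial time, and away from the exponent $1/2$ the remaining loss is computationally unavoidable.

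## 6 Limitations

Theorem 3.2 gives no convergence rate, and it does not give the exact loss when $(K-1)\mu$ is a constant larger than one. At $\mu=K^{-1/2}$, our results place the best polynomial-time loss only between $K^{1-\varepsilon}$ (under ETH) and $O(K)$. The constant $C_0$ is large, and we ran no experiments on trained models. All guarantees concern the log-determinant. Coherence alone does not control reconstruction error (Appendix C.2).

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- Z. Bai, G. H. Golub. Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. *Ann. Numer. Math.*, 1997.
- R. P. Brent, J. H. Osborn, W. D. Smith. Bounds on determinants of perturbed diagonal matrices. arXiv:1401.7084, 2014.
- B. Bukh, C. Cox. Nearly orthogonal vectors and small antipodal spherical codes. *Israel J. Math.*, 2020.
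- A. Çivril, M. Magdon-Ismail. Exponential inapproximability of selecting a maximum volume sub-matrix. *Algorithmica*, 2013.
- M. Fickus, D. G. Mixon, J. C. Tremain. Steiner equiangular tight frames. *Linear Algebra Appl.*, 2012.
- J. Gillenwater, A. Kulesza, B. Taskar. Near-optimal MAP inference for determinantal point processes. *NeurIPS*, 2012.
- J.-M. Goethals, J. J. Seidel. Strongly regular graphs derived from combinatorial designs. *Canad. J. Math.*, 1970.
- K. Jain, V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 2001.
- J. Kim, J. Yun, H. Kim, G. Kim, J. Bae, J. Cho. Pruning and distilling Mixture-of-Experts into dense language models. arXiv:2605.28207, 2026.
- P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.
- G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
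- A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.
- C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.
- M. Singh, W. Xie. Approximation algorithms for D-optimal design. *Math. Oper. Res.*, 2020.
- Y. Su, Y. Liu. Towards a unified theory of MoE: variational inference, entropy, and orthogonality. arXiv:2601.03577, 2026.
- M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.
- L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.
- R. M. Wilson. Decompositions of complete graphs into subgraphs isomorphic to a given graph. *Proc. Fifth British Combinatorial Conference*, 1976.

## A Algorithm

Let $L=\mathcal K+\lambda I$ and $w_i=L_{ii}$, and let $U$ index the $n=\min\{E,2K\}$ largest $w_i$. With $D=\operatorname{diag}(w_i)_{i\in U}$, write $L_U=D^{1/2}(I+A)D^{1/2}$. Then $A\succ-I$ has zero diagonal and

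$$\alpha:=\|A\|_F^2\le4K^2\mu^2 .$$

Split $A=W-B$, where $-B$ is the spectral part of $A$ with eigenvalues below $-1/2$, and let $r=\operatorname{rank}B$. Thus

$$0\preceq B\prec I,\qquad W\succeq-\tfrac12I,\qquad WB=0,\qquad \|W\|_F^2+r/4\le\alpha. \tag{4}$$

Write $B_{ij}=b_i^\top b_j$ with $b_i\in\mathbb R^r$. For $p\in[0,1]^U$ set $N(p)=I_r-\sum_ip_ib_ib_i^\top\succ0$, and write $N(S)$ when $p$ is the indicator of $S$. The surrogate objective is

$$F'(S)=\log\det N(S)+\sum_{i\in S}\log w_i=\log\det L'_S,\qquad L'=D^{1/2}(I-B)D^{1/2}.$$

We also use the theorem of Nikolov (2015): a deterministic polynomial-time algorithm approximates the largest $K\times K$ principal minor of a rational positive semidefinite matrix within $e^{K+o(K)}$.

**Algorithm 1 (Low-rank correction).**

1. Take $S_{\rm diag}$ and the output of Nikolov's algorithm on $L$ as candidates. If $r=0$ or $r>K/2$, go to line 4.
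2. For each price $\tau$ on a geometric grid, approximately maximize $F'(S)-|S|\log\tau$ over all $S\subseteq U$ (Lemma B.4, Step 1).
3. Find adjacent prices whose solutions have sizes on either side of $K$. Merge these solutions into a third candidate of size $K$ (Lemma B.4, Steps 2–4).
4. Return the candidate with the largest $F$.

## B Proofs for D-optimal selection under coherence

### B.1 Incoherence bound (Proof of Theorem 3.1)

For $x\ge0$ let $\phi_\gamma(x)=\int_0^\gamma\frac{dt}{1+xt}$. This function is convex and nonincreasing, $x\phi_\gamma(x)=\log(1+\gamma x)$, and $\psi(\gamma,s)=\phi_\gamma(1)-\phi_\gamma(1+s)$. Hence $\psi$ is nondecreasing in both arguments, concave in $s$, and zero at $s=0$. With $\theta=\gamma/(1+\gamma)$,

$$\frac{s}{1+s}\bigl(\log(1+\gamma)-1\bigr)\le\psi(\gamma,s)=\frac{s\log(1+\gamma)-\log(1+s\theta)}{1+s}\le\frac s{1+s}\log(1+\gamma). \tag{5}$$

**Lemma B.1.** *For every $S\subseteq[E]$,*

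$$\widetilde F(S)\ge\sum_{e\in S}\phi_{\gamma_e}\bigl(1+s_e(S)\bigr)\ge\sum_{e\in S}\frac{\log(1+\gamma_e)}{1+s_e(S)} .$$

*Proof.* By continuity, assume that all $\gamma_e>0$. Let $X=\operatorname{diag}(1/\gamma_e)_{e\in S}$, and let $C=(\rho_{ij})_{i,j\in S}$ have eigenvalues $x_k\ge0$ and orthonormal eigenvectors $u_k$. The matrix $P_{ek}=u_k(e)^2$ is doubly stochastic.

The Golden–Thompson inequality states that $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$ for symmetric $Y,Z$. It gives

$$\operatorname{tr}\exp(-t(X+C))\le\sum_{e,k}P_{ek}\exp\bigl(-t(1/\gamma_e+x_k)\bigr).$$

Using $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$, we obtain $\log\det(X+C)\ge\sum_{e,k}P_{ek}\log(1/\gamma_e+x_k)$. Adding $\sum_e\log\gamma_e$ yields

$$\widetilde F(S)\ge\sum_{e,k}P_{ek}\log(1+\gamma_ex_k)=\sum_e\sum_kP_{ek}x_k\,\phi_{\gamma_e}(x_k).$$

For each $e$ we have $\sum_kP_{ek}x_k=C_{ee}=1$ and $\sum_kP_{ek}x_k^2=(C^2)_{ee}=1+s_e(S)$. Jensen's inequality with weights $P_{ek}x_k$ gives the first inequality. The second is immediate. ∎

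*Proof of Theorem 3.1.* Hadamard's inequality gives $F(S)\le G(S)\le G(S_{\rm diag})$ for every $K$-set $S$. Equivalently, $\widetilde F(S)\le\sum_{e\in S_{\rm diag}}\log(1+\gamma_e)$. Lemma B.1 and $s_e(S_{\rm diag})\le s$ now give both parts of (2).

With the default regularizer, $\sum_{e=1}^E\gamma_e=KE$. Concavity gives $\sum_{e\in S_{\rm diag}}\log(1+\gamma_e)\le K\log(1+E)$, and we apply (5).

Finally, $F(S)-G(S)=\log\det(I+Y)$, where $Y$ has zero diagonal and entries at most $\theta\mu$ in absolute value. Corollary 3 of Brent et al. (2014) states that a $K\times K$ matrix $Y$ with zero diagonal and $|Y_{ij}|\le\epsilon\le1/(K-1)$ satisfies $\det(I+Y)\ge(1-(K-1)\epsilon)(1+\epsilon)^{K-1}$. This gives (3). ∎

### B.2 Extremal kernels (Proof of Theorem 3.2)

**Lemma B.2.** *Suppose that $K\mu\to\infty$ and $s\to s_0<\infty$. There are $K\times K$ correlation matrices of coherence at most $\mu$ and nullity at least $(1-o(1))Ks/(1+s)$.*

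*Proof.* We use two facts.

- Hadamard matrices exist in all orders $2^a12^b$. Since $\log_212$ is irrational, for each $\eta>0$ and all large $x$ there is such an order in $[x,(1+\eta)x]$.
- If a graph $\mathcal H$ has $m\ge1$ edges, then for all large $v\equiv1\pmod{2m}$ the edges of the complete graph on $v$ vertices can be partitioned into copies of $\mathcal H$ (Wilson, 1976).

Fix a rational $\sigma=a/c>0$ and $\eta>0$.

**Step 1: A seed matrix.** The diagonal matrix with $a$ entries $-1$ and $c$ entries $\sigma$ has trace zero. Conjugating it by the unitary Fourier matrix gives a Hermitian $Y$ with zero diagonal. Put

$$Z=\begin{pmatrix}\operatorname{Re}Y&-\operatorname{Im}Y\\ \operatorname{Im}Y&\operatorname{Re}Y\end{pmatrix},$$

and let $n$ be its order. Then $Z$ is real symmetric with zero diagonal. A fraction $\sigma/(1+\sigma)$ of its eigenvalues equal $-1$, and the rest equal $\sigma$.

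**Step 2: Equalizing the nonzero entries.** For $i\ne j$ let $y_{ij}=\log|Z_{ij}|$ if $Z_{ij}\ne0$, and $y_{ij}=0$ otherwise. For a large $R$, assign numbers to the subsets $T\subseteq[n]$ of size one or two:

$$g_{\{i\}}=R+\sum_{j\ne i}y_{ij},\qquad g_{\{i,j\}}=R-y_{ij}.$$

Exactly $2(n-1)$ of these subsets contain just one of $i$ and $j$, and their numbers sum to $2(n-1)R+2y_{ij}$.

Choose Hadamard matrices $Q_T$, scaled to be orthogonal, with orders $h_T$ satisfying $0\le\log h_T-g_T\le\log(1+\eta)/(n-1)$. Let $V_i$ be the tensor product over all $T$ whose factor is $Q_T$ if $i\in T$ and $I_{h_T}$ otherwise. Every nonzero entry of $V_i^\top V_j$ has absolute value

$$\prod_{T:\,|T\cap\{i,j\}|=1}h_T^{-1/2}\in[b,(1+\eta)b]\cdot e^{-y_{ij}},\qquad b=\frac{e^{-(n-1)R}}{1+\eta}.$$

The block matrix $Z'=(Z_{ij}V_i^\top V_j)_{i,j}$ is orthogonally similar to $Z\otimes I$. It has zero diagonal, and its nonzero entries have absolute value in $[b,(1+\eta)b]$. Since $Z'^2=(\sigma-1)Z'+\sigma I$, each row has squared norm $\sigma$.

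**Step 3: Spreading the entries.** Let $n'$ be the order of $Z'$, let $\mathcal H$ be its support graph, with $m$ edges, and put $d=\sigma/b^2$. All degrees of $\mathcal H$ lie in $[d/(1+\eta)^2,d]$.

Given a large $N$, take the largest $v\equiv1\pmod{2m}$ with $(1+\eta)^3v^2/d\le N$. Partition the complete graph on $v$ vertices into $q\ge v(v-1)/(n'd)$ copies of $\mathcal H$. Each vertex lies in at most $(1+\eta)^2v/d$ copies. Choose a Hadamard order $h$ between this number and $(1+\eta)^3v/d$.

Form the direct sum of $q$ copies of $Z'$, one for each copy of $\mathcal H$, and group its coordinates by the vertex at which they sit. Pad each of the $v$ groups with zero rows and columns to size $h$. The diagonal blocks are zero, and each off-diagonal block has exactly one nonzero entry. Conjugate each group by an orthogonal Hadamard matrix, and pad with zeros to order $N\geq vh$.

The result has zero diagonal, and its entries have absolute value at most

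$$\frac{(1+\eta)b}{h}\le\frac{\sqrt{\sigma d}}{(1+\eta)v}=(1+o(1))\sqrt{\frac{(1+\eta)\sigma}{N}} .$$

Its nonzero spectrum consists of $q$ copies of that of $Z'$, and $qn'\ge(1-o(1))N/(1+\eta)^3$.

Letting $\eta\to0$ slowly, we obtain symmetric matrices $A_N\succeq-I$ of order $N$ with zero diagonal and entries bounded by $(1+o(1))\sqrt{\sigma/N}$. Their eigenvalue $-1$ has multiplicity at least $(1-o(1))N\sigma/(1+\sigma)$.

**Step 4: Matching the parameters.** If $s_0>0$, take $I+A_K$ with $\sigma<s_0$. Its coherence is eventually at most $\mu$, and we let $\sigma\uparrow s_0$.

If $s_0=0$, fix $\sigma,\eta>0$ and put $t=\lceil(1+\eta)\sigma/s\rceil$ and $N=\lfloor K/t\rfloor$. Then $N\sim Ks/((1+\eta)\sigma)\to\infty$. With $J_t$ the all-ones matrix, take $I_K+\bigl((A_N\otimes J_t/t)\oplus0\bigr)$. Its squared coherence is at most $(1+o(1))\sigma/(Kt)$, which is eventually at most $\mu^2$. Its nullity is at least $(1-o(1))Ks/((1+\eta)(1+\sigma))$. Let $\sigma,\eta\to0$. ∎

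*Proof of Theorem 3.2.* Theorem 3.1 gives all the upper bounds. For the lower bounds, let $C$ be a $K\times K$ correlation matrix of coherence at most $\mu$, and take $\lambda=1$ and $\mathcal K=\gamma\,(C\oplus(1-\eta)I_K)$. Ranking selects the first block. Comparing it with the second block and letting $\eta\to0$ gives

$$\Gamma(K,\mu,\gamma)\ge\Lambda(C,\gamma):=K\log(1+\gamma)-\log\det(I+\gamma C).$$

(a) The matrix $C=(1+\mu)I-\mu J_K$ is positive semidefinite, and $\Lambda(C,\gamma)$ equals the right side of (3).

(b) If $C$ has rank $K/(1+\sigma)$, concavity of the logarithm over its nonzero eigenvalues gives $\Lambda(C,\gamma)\ge K\psi(\gamma,\sigma)$. It suffices to consider parameter sequences along which $s$ converges in $[0,\infty]$.

If the limit is finite, Lemma B.2 supplies $C$ with $\sigma\ge(1-o(1))s$. Monotonicity and concavity of $\psi$ then give $\Lambda(C,\gamma)\ge(1-o(1))K\psi(\gamma,s)$.

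If $s\to\infty$, apply the finite case at the smaller coherence $\sqrt{s_1/(K-1)}$ for a fixed $s_1$. By (5) and $\gamma\ge1$,

$$\frac{\psi(\gamma,s_1)}{\psi(\gamma,s)}\ge\frac{\psi(\gamma,s_1)}{\log(1+\gamma)}\ge\frac{s_1-\log_2(1+s_1)}{1+s_1},$$

which tends to $1$ as $s_1\to\infty$.

(c) Take $\mathcal K=C\oplus(1-\eta)I_K\oplus\eta I_{E-2K}$. As $\eta\to0$, the default regularizer tends to $2/E$, so the worst-case loss is at least $\Lambda(C,E/2)$. Use the matrices from (b), the lower bound in (5), and $E\to\infty$. ∎

### B.3 Low-rank correction (Proof of Theorem 3.3)

We use the notation of Appendix A. Let $\ell_i(p)=b_i^\top N(p)^{-1}b_i$. Since $N(p)\succeq\sum_i(1-p_i)b_ib_i^\top$,

$$\sum_{i\in U}(1-p_i)\,\ell_i(p)\le r. \tag{6}$$

**Lemma B.3 (The surrogate is accurate).** *As $S$ ranges over the subsets of $U$, the values $F(S)-F'(S)$ lie in an interval of length $6\alpha$.*

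*Proof.* Let $\omega=\|W\|_F$ and $X=(I-B)^{1/2}$. By (4), $I+A=X(I+W)X$. Let the columns of $V$ be an orthonormal basis of $X\mathbb R^S$. Then

$$F(S)-F'(S)=\log\det(I+V^\top WV).$$

Since $x-x^2\le\log(1+x)\le x$ for $x\ge-1/2$, this lies between $\operatorname{tr}(\Pi W)-\omega^2$ and $\operatorname{tr}(\Pi W)$, where $\Pi=VV^\top$.

Let $\Pi_0$ be the orthogonal projection onto $\mathbb R^S$. Both projections have rank $|S|$, and both ranges contain $\mathbb R^S\cap\ker B$, whose dimension is at least $|S|-r$. Hence $\|\Pi-\Pi_0\|_F^2\le2r$. Because $A$ has zero diagonal, $\operatorname{tr}(\Pi_0W)=\operatorname{tr}(\Pi_0B)\in[0,r]$. Therefore

$$-\sqrt{2r}\,\omega-\omega^2\le F(S)-F'(S)\le r+\sqrt{2r}\,\omega .$$

The length of this interval is $r+2\sqrt{2r}\,\omega+\omega^2\le\frac32r+5\omega^2\le6\alpha$. ∎

**Lemma B.4 (The surrogate can be optimized).** *Given rational $w_i>0$ and $b_i\in\mathbb Q^r$ with $r\ge1$ and $N(U)\succ0$, one can find in polynomial time a $K$-subset of $U$ whose value $F'$ is within $32r$ of the maximum over $K$-subsets.*

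*Proof.* For a price $\tau>0$ put $c_i=\log(w_i/\tau)$, $a_i=e^{c_i}-1$ and $U_+=\{i:c_i>0\}$. Define

$$F_\tau(S)=F'(S)-|S|\log\tau=\log\det N(S)+\sum_{i\in S}c_i,\qquad M_\tau=\max_{S\subseteq U}F_\tau(S).$$

Call $S$ *$\Delta$-good* if $F_\tau(S)\ge M_\tau-\Delta$. It suffices to find a $32r$-good $K$-set at some price. Note that deleting elements never decreases $\det N(S)$.

**Step 1: An $(r+1)$-good set at any price.** On $[0,1]^U$ define

$$R(p)=\det N(p)\prod_{i\in U}\frac{1+a_i}{1+a_i(1-p_i)} .$$

At the indicator of $S$ this equals $e^{F_\tau(S)}$. In each coordinate it is a ratio of positive affine functions, hence monotone. Moving the coordinates one at a time to the better endpoint produces $S$ with

$$\log R(p)\le F_\tau(S)\le M_\tau. \tag{7}$$

For $p$ supported on $U_+$, the function

$$\Phi(p)=\log\det N(p)+\sum_{i\in U_+}\bigl(c_i-a_i(1-p_i)\bigr)$$

is concave and satisfies $\Phi\le\log R$. We show that $\max\Phi\ge M_\tau-r$.

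Let $p$ maximize $\Phi$. Since $\partial_i\Phi=a_i-\ell_i(p)$, for $i\in U_+$ we have $\ell_i(p)\le a_i$ if $p_i>0$, and $a_i\le\ell_i(p)$ if $p_i<1$. Some maximizer $O$ of $F_\tau$ lies in $U_+$, and $N(O)\preceq N(p)+\sum_{i\in U_+\setminus O}p_ib_ib_i^\top$. The identity $\det(I+YY^\top)=\det(I+Y^\top Y)$ and Hadamard's inequality give

$$\det N(O)\le\det N(p)\prod_{i\in U_+\setminus O}\bigl(1+p_i\ell_i(p)\bigr)\le\det N(p)\prod_{i\in U_+\setminus O}e^{c_i}.$$

Consequently, by (6),

$$M_\tau\le\log\det N(p)+\sum_{i\in U_+}c_i=\Phi(p)+\sum_{i\in U_+}a_i(1-p_i)\le\Phi(p)+r .$$

On the cube $N(p)\succeq N(U)$, so the gradient of $\Phi$ is bounded by $2^{\rm poly}$, where poly denotes a polynomial in the input length. The ellipsoid method therefore maximizes $\Phi$ to additive error $1$ in polynomial time. Rounding by (7) gives an $(r+1)$-good set.

**Step 2: Bracketing the cardinality.** At $\tau_0=\det N(U)\min_iw_i$, adding an element never decreases $F_{\tau_0}$, so $U$ is optimal. Once $\tau\ge\max_iw_i$, the empty set is optimal. Use these two sets at the ends of the grid $\tau_0(1+1/n)^j$, and use Step 1 at the polynomially many prices in between.

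Two adjacent prices yield sets $S_1,S_2$ with $|S_1|\le K\le|S_2|$. The two objectives differ by a function with values in $[0,1]$. Fix either price as $\tau$. Both sets are then $\Delta$-good with $\Delta=r+2\le3r$.

**Step 3: Good sets omit little weight.** We claim that every $\Delta$-good set $S$ satisfies

$$\sum_{i\in U_+\setminus S}\min\{c_i,1\}\le3(\Delta+r)\le12r. \tag{8}$$

Let $p$ equal $1$ on $S$, $1/2$ on $U_+\setminus S$, and $0$ elsewhere. Then $N(p)=\frac12\bigl(N(S)+N(S\cup U_+)\bigr)\succeq\frac12N(S)$. By (7),

$$M_\tau\ge F_\tau(S)-r\log2+\sum_{i\in U_+\setminus S}\log\frac2{1+e^{-c_i}} .$$

The function $\log\frac{2}{1+e^{-c}}$ is increasing and concave, vanishes at $0$, and exceeds $1/3$ at $1$. It is thus at least $\frac13\min\{c,1\}$ for $c\ge0$, which proves (8).

**Step 4: Merging.** Obtain $T_1,T_2$ from $S_1,S_2$ by deleting every $i\in S_1\triangle S_2$ with $c_i\le1$. An element deleted from one set lies outside the other, and its deletion lowers $F_\tau$ by at most $\max\{c_i,0\}$. By (8), every set between $T_j$ and $S_j$ is $15r$-good. If $|T_2|\le K$, one of these sets has size $K$, and we are done.

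Otherwise $|T_1|\le K<|T_2|$. Each element of $T_1\triangle T_2$ has $c_i>1$ and is omitted by $S_1$ or $S_2$, so (8) gives $|T_1\triangle T_2|\le24r$. For $P\subseteq Q\subseteq U$ define

$$z_k(P,Q)=\sum_{P\subseteq S\subseteq Q,\ |S|=k}e^{F_\tau(S)} .$$

This is $e^{F_\tau(P)}$ times the elementary symmetric polynomial of degree $k-|P|$ in the eigenvalues of the Schur complement of $L'_P/\tau$ in $L'_Q/\tau$. It can be read off a characteristic polynomial. By Newton's inequalities it is positive and log-concave in $k$ for $|P|\le k\le|Q|$. With $P=T_1\cap T_2$ and $Q=T_1\cup T_2$, we get

$$z_K\ge\min\{z_{|T_1|},z_{|T_2|}\}\ge e^{M_\tau-15r}.$$

For $i\in Q\setminus P$ we have $z_K(P,Q)=z_K(P\cup\{i\},Q)+z_K(P,Q\setminus\{i\})$. Keep the larger term and repeat. After at most $24r$ steps, a single $K$-set $S$ remains, and $F_\tau(S)\ge M_\tau-15r-24r\log2\ge M_\tau-32r$. ∎

*Proof of Theorem 3.3.* Nikolov's candidate has loss $O(K)$. If $r>K/2$, then $K<2r\le8\alpha\le32K^2\mu^2$, and this candidate suffices. Assume $r\le K/2$.

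Let $O$ be an optimal $K$-set. Put $O_1=O\cap U$, $j=K-|O_1|$ and $w_*=\min_{i\in U}w_i$. Fischer's inequality gives $F(O)\le F(O_1)+j\log w_*$.

If $j>0$, then $|U|=2K$. By (6), any $S\subset U$ with $|S|<K$ omits some $i\in U$ with $\ell_i(S)\le r/K\le1/2$. Adding it changes $F'$ by $\log w_i+\log(1-\ell_i(S))\ge\log w_*-2r/K$. So, whether or not $j>0$, some $K$-subset of $U$ has $F'\ge F'(O_1)+j\log w_*-2r$.

Let $S$ be the output of Lemma B.4 if $r\ge1$. If $r=0$, let $S=S_{\rm diag}\subseteq U$, which maximizes $F'$ exactly. Then $F'(S)\ge F'(O_1)+j\log w_*-34r$. Applying Lemma B.3 to $S$ and $O_1$ gives

$$\operatorname{loss}(S)\le34r+6\alpha\le142\alpha .$$

It remains to account for precision when $r\ge1$. The matrix $A$ is similar to the rational matrix $D^{-1}L_U-I$. Its eigenvalues can therefore be compared with $-1/2$ exactly, and distinct eigenvalues are at least $2^{-\rm poly}$ apart. Hence rational vectors whose Gram matrix approximates $B$ to any polynomial number of bits can be computed in polynomial time. Since $I-B\succeq2^{-\rm poly}I$, enough bits preserve $N(U)\succ0$ and change every $F'(S)$ by at most $1/2$. This adds at most $1\le r\le4\alpha$ to the loss, for a total of at most $600K^2\mu^2$. ∎

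The proof uses only that $L$ is positive definite with coherence at most $\mu$. This gives the statement on principal minors in Section 3.3.

### B.4 Hardness (Proof of Theorem 3.4)

**The reduction.** Let $\mathcal H$ be a graph on $n$ vertices with adjacency matrix $Y$ and maximum degree at most $d$, and let $k\le n$. Let $H$ be the symmetric $\pm1$ Sylvester matrix of order $M$. For $\nu>0$ with $\nu d\sqrt M\le\eta\le1/2$, put

$$\mathcal K=I+\nu\,Y\otimes H,\qquad K=kM .$$

This kernel is positive definite, with unit diagonal and coherence at most $\nu$. The default regularizer is $1/K$. Put $\theta=K/(K+1)$.

For a $K$-set $S$, let $x_u\in[0,1]$ be the fraction of the $M$ indices at vertex $u$ that $S$ contains, so $\sum_ux_u=k$. The matrix $\theta(\mathcal K_S-I)$ has trace zero, operator norm at most $\eta$, and squared Frobenius norm $\theta^2\nu^2M^2x^\top Yx$. Since $y-\log(1+y)\ge y^2/(2+2\eta)$ for $|y|\le\eta$,

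$$G(S)-F(S)\ge\frac{\theta^2\nu^2M^2}{2(1+\eta)}\,x^\top Yx. \tag{9}$$

The function $G$ is constant on $K$-sets. If $\mathcal H$ has an independent set of size $k$, its indices attain $F=G$, so the left side of (9) is $\operatorname{loss}(S)$. In both parts below, we run the assumed algorithm and inspect $x^\top Yx$.

**Part (a).** There are constants $d$ and $\varepsilon_0>0$ such that, given $k$ and a graph of maximum degree at most $d$, it is NP-hard to distinguish independence number at least $k$ from at most $(1-\varepsilon_0)k$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

Let $M\ge n$ be the least power of four with $M^{1/2-\beta}\ge k^\beta$, and let $\nu=1/(2d\sqrt M)$ and $\eta=1/2$. The instance has polynomial size, and $\nu\le K^{-\beta}$.

In the first case, loss at most $c_0K$ and (9) imply $x^\top Yx\le48d^2c_0k$. For the second case, note that $\sum_ux_u-\frac12x^\top Yx$ is multilinear. At a vertex of the cube it is the size of a set minus the number of edges inside it, so it never exceeds the independence number. Hence $x^\top Yx\ge2\varepsilon_0k$. Taking $c_0=\varepsilon_0/(25d^2)$ separates the cases.

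**Part (b).** Manurangsi (2017) proves that there is a constant $c>0$ with the following property under ETH. Given $k$ and an $n$-vertex graph, no polynomial-time algorithm distinguishes the case of a $k$-clique from the case in which every $k$-subgraph has edge density at most $\delta=n^{-1/(\log\log n)^c}$. We may assume that $n$ is large and $k\ge2/\varepsilon$, since exhaustive search handles the rest.

Let $\mathcal H$ be the complement of this graph, and let $Y'=J_n-I-Y$ be the original adjacency matrix. Let $M$ be the least power of two with $M^{\beta-1/2}\ge n^2$, and choose a rational $\nu\in[(1-1/n)\mu,\mu]$. We may take $d=n$ and $\eta=1/n$.

In the clique case, the assumed guarantee and (9) give $x^\top Yx\le(1-2\varepsilon+o(1))k^2$.

In the other case, averaging shows that every set of at least $k$ vertices has density at most $\delta$ in the original graph. For $k$-sets $P,Q$ this gives $\mathbf 1_P^\top Y'\mathbf 1_Q\le\mathbf 1_{P\cup Q}^\top Y'\mathbf 1_{P\cup Q}\le4\delta k^2$. Since $x$ is a convex combination of indicators of $k$-sets, $x^\top Y'x\le4\delta k^2$. Thus

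$$x^\top Yx=k^2-\|x\|_2^2-x^\top Y'x\ge k^2-k-4\delta k^2\ge(1-\varepsilon)k^2 .$$

This separates the cases and contradicts ETH. ∎

## C Additional theoretical results

### C.1 Greedy selection

Kim et al. use greedy selection, with the guarantee $1-1/e$. Lemma B.1 shows that its ratio also tends to $1$ when $\mu=o(K^{-1/2})$.

**Corollary C.1.** *The greedy $K$-set $S$ satisfies $\widetilde F(S)\ge\frac1{1+4s}\max_{|T|=K}\widetilde F(T)$.*

*Proof.* Let $S'$ be the first $K-1$ picks, $g$ the last gain, $O$ an optimal set, and $j=|S'\setminus O|$, so that $|O\setminus S'|=j+1$. The function $\widetilde F$ is monotone submodular. Hence every pick $e$ has $\log(1+\gamma_e)\ge g$, and

$$jg\le\widetilde F(S),\qquad \widetilde F(S'\cup O)\le\widetilde F(S')+(j+1)g=\widetilde F(S)+jg .$$

As $|S'\cup O|\le2K-1$, Lemma B.1 and Hadamard's inequality give $(1+2s)\widetilde F(S'\cup O)\ge\widetilde F(O)+jg$. Therefore $\widetilde F(O)\le(1+2s)\widetilde F(S)+2sjg\le(1+4s)\widetilde F(S)$. ∎

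### C.2 Realization by MoE layers

Kim et al. form the kernel $\mathcal K_{ij}=\sqrt{I_iI_j}\,\mathbb E\langle f_i,f_j\rangle$ from expert outputs $f_e$. Under deterministic top-1 routing, their activation-weighted score is $I_e=(\mathbb E\|f_e\|^2)^{1/2}$.

The Gram matrix of any nonzero vectors $v_1,\dots,v_E$ arises in this way. Take a token $t_0$ of probability $1/2$ and equally likely tokens $t_1,\dots,t_E$. Route $t_e$ to expert $e$ and $t_0$ to expert $E$. Let $f_e(t_0)=\sqrt2\,v_e/\|v_e\|^{1/3}$, and let all other outputs be zero. Then $I_e=\|v_e\|^{2/3}$ and $\mathcal K_{ij}=\langle v_i,v_j\rangle$. Ranking by $I_e$ agrees with diagonal ranking, so the lower bounds of Theorem 3.2 apply to it.

In this layer the teacher output is $f_E$. Take $E=K+1$ and $\mathcal K=((1-\mu)I_K+\mu J_K)\oplus(1-\eta)$ for any $\mu\in(0,1]$. At $\eta=0$, the $K$-sets containing expert $E$ have strictly larger $F$ than $[K]$. By continuity, the same holds for small $\eta>0$ under the default regularizer. Every maximizer of $F$ then reconstructs the teacher exactly, while the top-ranked experts are all orthogonal to it. The redundancy failure exhibited by Kim et al. therefore occurs at arbitrarily small coherence and with their default regularizer.
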